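# Streaming Adaptive Submodular Maximization with Multiple Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stream-based adaptive submodular maximization, items with correlated random states arrive in an adversarial order, and each must be accepted or rejected before its state is seen. Tang and Yuan introduced semi-policywise submodularity and showed that it yields a constant fraction of the pool-based optimum under one budget. We ask what it yields when the items form $m$ groups with separate budgets. If the property holds for all budget vectors, the optimal ratio is $\Theta(1/\log^* m)$, where $\log^*$ is the iterated logarithm. One fixed price per group attains this ratio, and no stream-based policy does better. If the property holds only for the given budgets, the optimal ratio is $\Theta(1/\log m)$.

## 1 Introduction

Sequential selection problems often have more than one budget. An active learner may have a labeling quota for each data source, and a marketing campaign may have a budget for each region. In the pool-based setting, such quotas cost little: the adaptive greedy policy is a $1/2$-approximation for an adaptive monotone and adaptive submodular utility under any matroid constraint [9].

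We study the stream-based setting of Tang and Yuan [13], where an adversary fixes the arrival order. They call a utility *semi-policywise submodular* if no observation allows a feasible policy to gain more than the original optimum. Under this condition, a policy built on a single threshold achieves a constant ratio for one budget. Their argument uses the fact that a policy which exhausts its budget has already earned a constant fraction of the optimum. With $m$ budgets this is no longer true. The few groups that run out of budget may be exactly those in which correlation has concentrated the remaining value.

We determine the optimal ratio for $m$ budgets up to constant factors.

- If the utility is semi-policywise submodular for every budget vector, a policy with one fixed price per group achieves a ratio of $\Omega(1/\log^* m)$ for arbitrary item costs (Theorem 1). The prices can be computed by sampling in polynomial time. The assumption holds for active learning and adaptive viral marketing.
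- This ratio is optimal. It cannot be improved even when the order is known, each group may supply only one item, and the utility is semi-policywise submodular for all costs and all budgets (Theorem 2).
- If the property is assumed only for the given budgets, the optimal ratio is $\Theta(1/\log m)$, and the same policy attains it (Theorem 3).

We have not optimized the constants.

## 2 Related Work

**Stream-based adaptive submodular maximization.** Fujii and Kashima [7] obtain constant ratios for a cardinality constraint under random arrivals. Tang and Yuan [13] treat adversarial arrivals by adapting the threshold rule of [3]. Their ratios are $(1-1/e)/4$ for a cardinality constraint and $(1-1/e)/16$ for a knapsack constraint. Applying their policy to the best single group gives $\Omega(1/m)$ for our problem, and we know of no better published guarantee for correlated states. For independent states and pointwise submodular utilities, a fixed set already achieves a constant ratio under a matroid constraint [1].

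**Online selection with correlated values.** Matroid prophet inequalities give a constant ratio for independent values [11]. Immorlica et al. [10] study linearly correlated values. In both models, a value is seen before the decision is made.

**Techniques.** Lemma 1 rests on the concatenation argument of Golovin and Krause [8]. Our rule for replacing a price follows the doubling rule used in streaming matching [6]. Both hard instances build on the classical online search example, in which a price keeps rising until it crashes [4]. The nested rare sets in Section 5 are similar in spirit to the lower bound on adaptive rounds in [5].

## 3 Preliminaries

### 3.1 Items

The ground set $E$ has $n$ items and is partitioned into nonempty groups $E_1,\dots,E_m$. Item $e$ has a cost $c(e)>0$ and a random state $\Phi(e)$ from a finite set. The realization $\Phi$ follows a known prior, which need not be a product distribution. Each group has a budget, and each item fits within the budget of its group. We rescale costs so that every budget is $1$. An item is *light* if $c(e)\le 1/2$ and *heavy* otherwise.

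A partial realization $\psi$ records the states of the items in $\mathrm{dom}(\psi)$. We write $\Phi\sim\psi$ if $\Phi$ agrees with $\psi$, and we consider only $\psi$ of positive probability.

### 3.2 Policies

A *pool-based* policy selects items in any order and observes the state of each selected item. A *stream-based* policy meets the items in an order $\sigma$ that does not depend on $\Phi$, and decides irrevocably on each arrival. Policies may be randomized. For fixed $\sigma$, a stream-based policy is a special pool-based policy.

The utility $f(S,\phi)\ge0$ satisfies $f(\emptyset,\phi)=0$. Let $E(\pi,\Phi)$ be the set selected by $\pi$, and let $f_{avg}(\pi)=\mathbb E[f(E(\pi,\Phi),\Phi)]$. The policy $\pi@\pi'$ runs $\pi$ and then runs $\pi'$ from a fresh start.

### 3.3 Problem Formulation and Additional Notations

Let $\mathrm{OPT}$ be the largest expected utility of a pool-based policy that always respects all budgets. We seek a feasible stream-based policy that earns a large fraction of $\mathrm{OPT}$ for every $\sigma$.

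The marginal utility of a policy is
$$\Delta(\pi\mid\psi)=\mathbb E\big[f(\mathrm{dom}(\psi)\cup E(\pi,\Phi),\Phi)-f(\mathrm{dom}(\psi),\Phi)\mid\Phi\sim\psi\big].$$
We write $\Delta(e\mid\psi)$ when $\pi$ selects only $e$. It is zero for $e\in\mathrm{dom}(\psi)$. Throughout, $f$ is adaptive monotone and adaptive submodular [8], meaning that $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')\ge0$ whenever $\psi\subseteq\psi'$.

**Definition 1 ([13]).** The function $f$ is *semi-policywise submodular* for a constraint if $\Delta(\pi\mid\psi)\le\max_{\pi'\text{ feasible}}f_{avg}(\pi')$ for every $\psi$ and every feasible pool-based policy $\pi$.

For $Y\subseteq[m]$ and $b\ge1$, let $V_b(Y)$ be the pool-based optimum when the groups in $Y$ have budget $b$ and all others have budget $0$. Thus $\mathrm{OPT}=V_1([m])$. Let
$$d_i(\psi)=\max_{e\in E_i}\Delta(e\mid\psi)/c(e)$$
be the largest density in group $i$. It never increases as $\psi$ grows. Let $e^*$ maximize $\Delta(e\mid\emptyset)$, and put $v=\Delta(e^*\mid\emptyset)$. We may assume $v>0$.

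The following facts are proved in the appendix.

**Lemma 1.** Let $\pi$ be any policy, feasible or not, with final observation $\psi$.

(a) Run a policy $\pi'$ on the same realization with independent coins. Let $\delta_e$ be the marginal utility of $e$, given the observations of $\pi'$, when $\pi'$ selects it. Then $\mathbb E\sum_{e\in E(\pi',\Phi)}(\delta_e-\Delta(e\mid\psi))^+\le f_{avg}(\pi)$.

(b) $V_b(Y)\le f_{avg}(\pi)+b\,\mathbb E\sum_{i\in Y}d_i(\psi)$.

(c) $V_b(Y)\le 6b\cdot\mathrm{OPT}$.

## 4 Multiple Budgets

### 4.1 Algorithm Design

The online policy uses one price $\theta_i$ for each group.

> **Algorithm 1: Online Pricing Policy $\pi^p$**
> 1. Choose one of the modes *singleton*, *light* and *heavy* uniformly at random.
> 2. In singleton mode, select only $e^*$.
> 3. In the other two modes, ignore items of the other class. Select an arriving item $e\in E_i$ if at most $1/2$ has been spent in group $i$ and $\Delta(e\mid\psi)\ge\theta_i c(e)/2$, where $\psi$ is the current observation.

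This policy is feasible. In light mode it spends at most $1/2+1/2$ per group, and in heavy mode it selects at most one item per group.

The prices are computed offline by simulating pool-based routines, which we call tests. Tests need not respect the budgets.

> **Test $(i,\theta)$, started from an observation $\psi$**
>
> Set the allowance $a=\theta$. While $a>0$ and $d_i(\psi)\ge\theta$:
> 1. Let $e$ attain $d_i(\psi)$. *Charge* $x=\min\{a,\Delta(e\mid\psi)\}$ to $e$, and subtract $x$ from $a$.
> 2. With probability $x/\Delta(e\mid\psi)$, select $e$ and add its state to $\psi$.

Each iteration selects a new item or uses up the allowance, so the test terminates. Its expected gain equals its expected total charge. The test is *exhausted* if its total charge is $\theta$. Otherwise it ends with $d_i(\psi)<\theta$.

Let $N$ be the least power of two with $N\ge288m$. Let $\Theta$ be the set of numbers $2^jv/m$, for $j=0,1,\dots$, that are at most $16nN^3v$.

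> **Algorithm 2: Offline Pricing**
> 1. Let $\rho$ be the empty policy. Set $\lambda_i=v/m$ and $\theta_i=\infty$ for all $i$.
> 2. For each $(i,\theta)\in[m]\times\Theta$, in any fixed order:
>    - Let $g(i,\theta)$ be the expected total charge of test $(i,\theta)$ when started from the final observation of the current $\rho$.
>    - Obtain a number $\tilde g$ with $g(i,\theta)-v/m\le\tilde g\le g(i,\theta)$.
>    - If $\tilde g>2\lambda_i$, append this test to $\rho$ and set $\lambda_i=\tilde g$ and $\theta_i=\theta$.

### 4.2 Performance Analysis

From now on $\rho$, $\lambda_i$ and $\theta_i$ denote final values, and $\Lambda=\sum_i\lambda_i$. We have
$$g(i,\theta)\le3\lambda_i\ \text{ for all }(i,\theta),\qquad f_{avg}(\rho)\le3\Lambda,\qquad\sum_{i:\theta_i<\infty}g(i,\theta_i)\ge\Lambda-v.\tag{1}$$
For the first bound, a rejected test has $g\le2\lambda_i+v/m\le3\lambda_i$, and an appended test has $g\le\frac32\tilde g$. For the second, the appended estimates of group $i$ at least double each time, so they sum to at most $2\lambda_i$. For the third, the groups with $\theta_i=\infty$ contribute at most $v$ to $\Lambda$. Since $f_{avg}(\rho)\le nv$, the third bound also gives $\Lambda\le2nv$.

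Two lemmas precede the main theorem. The first shows that the online policy earns a constant fraction of $\Lambda$.

**Lemma 2.** For every order $\sigma$, the expected utility of $\pi^p$ is at least $\Lambda/18$.

*Proof:* Fix $\sigma$ and a class $\kappa\in\{\text{light},\text{heavy}\}$. Let $A_\kappa$ be the expected utility in mode $\kappa$, and let $\psi$ be the final observation. Call a group *full* if more than $1/2$ is spent in it. The marginal utilities of the items selected from a full group $i$ sum to at least $\theta_i/4$. Hence
$$\mathbb E\sum_{i\text{ full}}\theta_i\le4A_\kappa.\tag{2}$$

Run $\rho$ on the same realization. A charge $x$ to an item $e$ of current marginal utility $\delta$ leads to a selection with probability $x/\delta$, decided by an independent coin. Lemma 1(a) with $\pi'=\rho$ therefore gives
$$\mathbb E\sum_{\text{charges}}x\Big(1-\frac{\Delta(e\mid\psi)}{\delta}\Big)^+\le A_\kappa.\tag{3}$$

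Consider the charges made by the tests $(i,\theta_i)$ to items $e$ of class $\kappa$. If group $i$ is not full, then $\pi^p$ either selected $e$ or rejected it because of its price. In both cases $\Delta(e\mid\psi)\le\theta_ic(e)/2\le\delta/2$. By (3), the charges in groups that are not full have expected total at most $2A_\kappa$. Test $(i,\theta_i)$ charges at most $\theta_i$, so by (2) the charges in full groups have expected total at most $4A_\kappa$.

Summing over both classes and using (1), we obtain $\Lambda-v\le6(A_{\rm light}+A_{\rm heavy})$. The expected utility of $\pi^p$ is $(v+A_{\rm light}+A_{\rm heavy})/3\ge\Lambda/18$. $\Box$

It remains to compare $\Lambda$ with $\mathrm{OPT}$. Let $\mu_i$ be the least element of $\Theta$ that is at least $3\lambda_i+\Lambda/m$, and write $\mu(Y)=\sum_{i\in Y}\mu_i$. Then
$$g(i,\theta)\le\mu_i,\qquad\mu_i\ge\Lambda/m,\qquad\mu([m])\le8\Lambda.\tag{4}$$

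The next lemma moves the optimum onto a much sparser random set of groups.

**Lemma 3.** Suppose $f$ is semi-policywise submodular for every budget vector. Let $Y\subseteq[m]$, $b\ge1$ and $b'>1$, and let $k\ge0$ be an integer with $2^k\le N^3$. There is a random set $Y'\subseteq Y$ with $\Pr[i\in Y']\le2^{-k}$ for every $i$, such that
$$V_b(Y)\le3\Lambda+2b(k+1)\mu(Y)+\Big(1+\frac b{b'-1}\Big)\mathbb E\,V_{b'}(Y').$$

*Proof:* We apply Lemma 1(b) to a policy with three stages.

*Stage 1.* Run $\rho$. The expected gain is at most $3\Lambda$.

*Stage 2.* For each $i\in Y$ and $j=0,\dots,k$, run test $(i,2^j\mu_i)$ with fresh coins. These prices lie in $\Theta$, because $2^k\mu_i\le 8\Lambda N^3\le16nN^3v$. Start each test from the observation of the prefix of $\rho$ that was used to define $g(i,2^j\mu_i)$, and let it ignore all other observations.

By (4), the expected charge of each such test is at most $\mu_i$. It is therefore exhausted with probability at most $2^{-j}$. By adaptive submodularity, it adds at most $\mu_i$ to the expected utility. So this stage gains at most $(k+1)\mu(Y)$.

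Let $\psi$ consist of all observations so far. Let $Y'$ be the set of groups in $Y$ whose $k+1$ tests were all exhausted. Then $\Pr[i\in Y']\le2^{-k}$. For $i\in Y\setminus Y'$, let $J$ be the first index whose test was not exhausted. We have
$$d_i(\psi)<2^J\mu_i\le\mu_i+\sum_{j<k}2^j\mu_i\,\mathbf 1[\text{test }(i,2^j\mu_i)\text{ was exhausted}].$$
Taking expectations gives
$$\mathbb E\sum_{i\in Y\setminus Y'}d_i(\psi)\le(k+1)\mu(Y).\tag{5}$$

*Stage 3.* Continue from $\psi$. For each $i\in Y'$ in turn, repeatedly select the densest unselected item of $E_i$. Stop when this stage has spent more than $b'-1$ in the group, or when no item of the group remains. This stage spends at most $b'$ in each group of $Y'$. Conditioning on the first two stages and applying Definition 1, we see that its expected gain $G$ satisfies $G\le\mathbb E\,V_{b'}(Y')$.

Let $\psi'$ be the final observation. Each item selected from $E_i$ in Stage 3 had density at least $d_i(\psi')$, and $d_i(\psi')=0$ if no item remains. Hence $(b'-1)\,\mathbb E\sum_{i\in Y'}d_i(\psi')\le G$. Lemma 1(b) and (5) now give
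$$V_b(Y)\le3\Lambda+(k+1)\mu(Y)+G+b\Big((k+1)\mu(Y)+\frac G{b'-1}\Big),$$
which implies the claim. $\Box$

The term $V_{b'}(Y')$ is an optimum under the prior, so the lemma can be applied to it again with a fresh realization. If $Y$ carries a $1/y$ fraction of the weight $\mu$, we can afford about $y$ price levels. The next set then carries a fraction of about $2^{-y}$. This is the source of the iterated logarithm.

**Theorem 1.** Suppose $f$ is semi-policywise submodular for every budget vector. For every order $\sigma$, the expected utility of $\pi^p$ is at least
$$\frac{\mathrm{OPT}}{5508\log^*N}=\Omega\Big(\frac{\mathrm{OPT}}{\log^*m}\Big).$$

*Proof:* Let $b_s=2^{s^2}$, $y_0=1$ and $y_{s+1}=\min\{2^{y_s},N\}$. The first index with $y_s=N$ is $L=\log^*N$. For $s<L$, define the integer $k_s$ by
$$2^{k_s}=\frac{b_{s+1}y_{s+1}}{b_sy_s}.$$
Since $s+1\le2^s\le y_s\le N/2$, we have $k_s+1\le2s+2+y_s\le3y_s$ and $2^{k_s}\le2^{2s+1}N\le N^3$.

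Start with $Y_0=[m]$. Given $Y_s$, draw $Y_{s+1}$ from Lemma 3 with parameters $(b_s,b_{s+1},k_s)$. By induction and (4),
$$\mathbb E\,\mu(Y_s)\le\frac{8\Lambda}{b_sy_s}.$$
Also $b_s/(b_{s+1}-1)\le4^{-s}$. Lemma 3 therefore gives
$$\mathbb E\,V_{b_s}(Y_s)\le51\Lambda+(1+4^{-s})\,\mathbb E\,V_{b_{s+1}}(Y_{s+1}).$$
Since $\prod_{s\ge0}(1+4^{-s})\le2e^{1/3}<3$, we obtain
$$\mathrm{OPT}\le153L\Lambda+3\,\mathbb E\,V_{b_L}(Y_L).$$

Every $\mu_i$ is at least $\Lambda/m$, so $\Pr[Y_L\ne\emptyset]\le8m/(b_LN)$. By Lemma 1(c), the last term above is at most $(144m/N)\,\mathrm{OPT}\le\mathrm{OPT}/2$. Thus $\mathrm{OPT}\le306L\Lambda$, and Lemma 2 completes the proof. $\Box$

### 4.3 Offline Estimation of $g(i,\theta)$

Algorithm 2 needs $O(m\log(2n))$ estimates. To obtain one, sample realizations from the prior, simulate the current $\rho$ followed by the test, average the charges of the test, and subtract $v/(2m)$. Each total charge lies in $[0,16nN^3v]$. By Hoeffding's inequality, $\mathrm{poly}(n)\log(2/\eta)$ samples make all estimates valid with probability at least $1-\eta$. Each simulation uses polynomially many evaluations of $\Delta(e\mid\psi)$. The online policy uses at most one evaluation per arrival.

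## 5 Hard Instances

Call a constraint *separable* if it imposes an arbitrary downward-closed family on each group separately. Every choice of costs and group budgets is separable.

**Theorem 2.** For every sufficiently large $m$, there is an instance with $m$ groups, unit costs and unit budgets, together with an order $\sigma$, such that:

1. $f$ is adaptive monotone, adaptive submodular, and semi-policywise submodular for every separable constraint;
2. every feasible stream-based policy earns $O(\mathrm{OPT}/\log^*m)$ under $\sigma$.

The instance has $D=\Omega(\log^*m)$ modules. Each is worth about $1$ to a pool-based policy and at most $1/D$ to a stream-based policy. The main difficulty is to satisfy Definition 1. We arrange that any constraint under which observations could help substantially in module $s$ is permissive enough to win all later modules without help. Observations then matter in only one module, and a constant reward for the first selection compensates for them.

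### 5.1 Instance Design

**Parameters.** Fix $D\ge2$ and put $t_0=T_0=1$. For $s=1,\dots,D$, define
$$W_s=4D^4T_{s-1}^2,\qquad\varepsilon_s=\frac{2^{-t_{s-1}}}{W_s},\qquad t_s=D\,\varepsilon_s^{-D^D},\qquad T_s=T_{s-1}t_s.$$
Let $T=T_D$, and let $m\ge T2^T$.

**Items.** Each group is a copy of $[t_1]\times\dots\times[t_D]$. The *time* $\tau(e)\in[T]$ of an item is its lexicographic position in its group. The order $\sigma$ lists the items by nondecreasing time.

A *depth-$s$ cell* consists of the items of one group that share their first $s$ coordinates. Each group has $T_s$ such cells. A depth-$(s-1)$ cell $u$ has children $u_1,\dots,u_{t_s}$.

**Random sets.** Let $\mathcal C_D$ be the distribution concentrated on $E$. To sample from $\mathcal C_{s-1}$, intersect $D-1$ independent samples from $\mathcal C_s$, then keep each depth-$s$ cell independently with probability $\varepsilon_s$.

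Equivalently, $\mathcal C_s$ retains each cell of depth $r>s$ independently with probability $\varepsilon_r^{(D-1)^{r-s-1}}$. An item belongs to the sample if all its cells of these depths are retained.

**Modules.** Module $s\in[D]$ uses the following random variables. All of them, across all modules, are independent.

- Each depth-$(s-1)$ cell $u$ has a variable $K_u\in\{0,\dots,t_s\}$ with $\Pr[K_u\ge j]=2^{-j}$. An item of $u_j$ is *$s$-alive* if $K_u\ge j$.
- Each item of $u_j$ has a coin that succeeds with probability
$$\beta_{s,j}=\frac{2^j}{DT_{s-1}m}\le\frac1{DT}.$$
The item is an *$s$-winner* if it is $s$-alive and this coin succeeds.
- There are sets $C_{s,1},\dots,C_{s,D-1}$, each drawn from $\mathcal C_s$. Put $G_{s,1}=E$ and $G_{s,h+1}=G_{s,h}\cap C_{s,h}$. The *label* of $e$ is $\ell_s(e)=\max\{h\in[D]:e\in G_{s,h}\}$.

**States.** For every $s$, the state of $e$ reveals:

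- which items of time at most $\tau(e)$, in all groups, are $s$-alive;
- whether $e$ is an $s$-winner;
- if it is, the label $\ell_s(e)$ and the sets $C_{s,h}$ with $h\le\ell_s(e)$.

**Utility.** Let $\tau(S)$ be the largest time in $S$, and let $h_s(S)$ be the largest label $\ell_s$ of an $s$-winner in $S$. Empty maxima are $0$. Define
$$f(S,\Phi)=6\cdot\mathbf 1[S\ne\emptyset]+\frac{\tau(S)}T+\frac1D\sum_{s=1}^Dh_s(S).$$
This value depends only on the states of the items in $S$. We write $\tau(\psi)$ and $h_s(\psi)$ when $S=\mathrm{dom}(\psi)$.

### 5.2 Performance Analysis

Conditioning on $\psi$ fixes aliveness up to time $\tau(\psi)$, some coins of items in $\mathrm{dom}(\psi)$, and the sets $C_{s,h}$ with $h\le h_s(\psi)$. All other coins and sets keep their prior distributions. They remain independent of each other and of the variables $K_u$.

**Proposition 1.** The function $f$ is adaptive monotone and adaptive submodular.

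*Proof:* Monotonicity holds for every realization. Let $e\notin\mathrm{dom}(\psi)$ have coordinates $(j_1,\dots,j_D)$. Then
$$\Delta(e\mid\psi)=6\cdot\mathbf 1[\psi=\emptyset]+\frac{(\tau(e)-\tau(\psi))^+}T+\sum_s\Pr[e\text{ is $s$-alive}\mid\psi]\,\beta_{s,j_s}\,\gamma_s(e,\psi),$$
where $\gamma_s(e,\psi)=\frac1D\mathbb E[(\ell_s(e)-h)^+\mid\psi]$ and $h=h_s(\psi)$.

If $h=D$, then $\gamma_s=0$. Otherwise
$$\gamma_s(e,\psi)=\frac1D\,\mathbf 1[e\in G_{s,h+1}]\sum_{a=0}^{D-h-1}q_s^a,$$
where $q_s$ is the probability that a sample from $\mathcal C_s$ contains $e$. So $\gamma_s$ lies in $[0,1]$ and does not increase as $\psi$ grows. The first two terms of $\Delta(e\mid\psi)$ do not increase either.

When $\psi$ is extended to $\psi'$, the aliveness probabilities can change only if $\tau(\psi)<\min\{\tau(e),\tau(\psi')\}$. In that case the second term falls by at least $1/T$. The entire sum over $s$ is always at most $1/T$, so $\Delta(e\mid\psi')\le\Delta(e\mid\psi)$. $\Box$

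**Proposition 2.** Under $\sigma$, every stream-based policy that selects at most one item per group earns at most $8$.

*Proof:* Fix $s$ and a depth-$(s-1)$ cell $u$. Let $A_j$ be the event that the policy selects an item of $u_j$. These events are disjoint. States reveal no aliveness at later times, so $A_j$ depends on $K_u$ only through $\min\{K_u,j\}$. Hence $\Pr[A_j\mid K_u\ge j]=\Pr[A_j\mid K_u=t_s]$.

The coin of an item is independent of $K_u$ and of the decision to select the item. The expected number of $s$-winners selected from $u$ is therefore
$$\sum_j\beta_{s,j}\,2^{-j}\Pr[A_j\mid K_u=t_s]\le\frac1{DT_{s-1}m}.$$
There are $mT_{s-1}$ such cells, so module $s$ contributes at most $1/D$ in expectation. The total is at most $6+1+1$. $\Box$

**Proposition 3.** The function $f$ is semi-policywise submodular for every separable constraint. With one item allowed per group, $\mathrm{OPT}\ge D+5$.

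*Proof:* Fix a separable constraint. We may assume that some item is feasible. Let $e_0$ be a feasible item of largest time, and let $E_{i_0}$ be its group. For $X\subseteq E$, let $R(X)$ be the largest size of a feasible subset of $X\setminus E_{i_0}$. The function $R$ is monotone and subadditive, and it is additive across groups. Define
$$H_s=\frac1m\,\mathbb E_{C\sim\mathcal C_s}R(C),\qquad Q_s=\frac1m\sum_{x\text{ a depth-}s\text{ cell}}\mathbb E\,R(G_{s,D}\cap x).$$
Subadditivity and the definition of $\mathcal C_{s-1}$ give $H_{s-1}\le\varepsilon_sQ_s$. Since $G_{s,D}\subseteq C_{s,1}$ and each group has $T_s$ cells of depth $s$, we also have $Q_s\le T_sH_s$.

Call $s\in\{0,\dots,D\}$ *rich* if $H_s\ge2^{-t_s}$. If $s-1$ is rich, then $Q_s\ge W_s$. It follows that $H_s\ge W_s/T_s\ge1/t_s$, so $s$ is rich too. Let $s^*$ be the least rich index, or $D$ if there is none. Then
$$H_s<2^{-t_s}\ \text{ for }s<s^*,\qquad Q_s\ge W_s\ \text{ for }s>s^*.\tag{6}$$

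*Step 1: if $\psi\ne\emptyset$, then $\Delta(\pi\mid\psi)\le D-s^*+5$ for every feasible $\pi$.*

Consider a module $s<s^*$, and let $h=h_s(\psi)$. To increase $h_s$ by two or more, we must have $h\le D-2$, and $\pi$ must select a new $s$-winner in $C=C_{s,h+1}$. Given $\psi$, the set $C$ has distribution $\mathcal C_s$.

A feasible set contains at most $R(C)+T$ items of $C$. The coin of a newly selected item is independent of the history and of $C$. By (6), the expected number of new $s$-winners selected from $C$ is at most
$$\beta_{s,t_s}(mH_s+T)\le2/D.$$
So module $s$ contributes at most $1/D+2/D$ to $\Delta(\pi\mid\psi)$.

The modules $s<s^*$ thus contribute at most $3$ in total. The other modules contribute at most $D-s^*+1$, and the time term contributes at most $1$.

*Step 2: some feasible policy earns at least $D-s^*+5$ under the prior.*

First select $e_0$. This earns at least $6$ and reveals the aliveness of every feasible item. Assign to each other group an independent uniform pair $(s,h)\in[D]^2$. The *candidate set* of such a group is a feasible set of its $s$-alive items in $G_{s,h}$ that maximizes the sum $P$ of their success probabilities in module $s$. Ties are broken by a fixed rule.

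For each $s$, process $h=1,\dots,D$ in order. If $G_{s,h}$ has been revealed, select the candidate sets of all groups assigned $(s,h)$. This policy is feasible.

Call $(s,h)$ *successful* if one of its candidate sets contains an $s$-winner. This event is defined whether or not those sets are selected. Such a winner has label at least $h$, and selecting it reveals $G_{s,h+1}$ when $h<D$. So the policy reaches $h_s=D$ whenever all pairs $(s,1),\dots,(s,D)$ are successful.

Fix $s>s^*$, an index $h$, and a group $i\ne i_0$ assigned $(s,h)$. For each depth-$(s-1)$ cell $u$ of this group, if $K_u=j\ge1$ then $P\ge\beta_{s,j}R(G_{s,D}\cap u_j)$. Average over the $T_{s-1}$ cells $u$ and use $\Pr[K_u=j]\ge2^{-j-1}$. This gives
$$\mathbb E\,P\ge\frac1{2DT_{s-1}^2m}\sum_{x\subseteq E_i\text{ a depth-}s\text{ cell}}\mathbb E\,R(G_{s,D}\cap x).$$

Since $P\le1$, the candidate set contains an $s$-winner with probability at least $\mathbb E[1-e^{-P}]\ge\mathbb E\,P/2$. Each group is assigned $(s,h)$ with probability $1/D^2$, and different groups use independent random variables. By (6),
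$$\Pr[(s,h)\text{ is not successful}]\le\exp\Big(-\frac{Q_s}{4D^3T_{s-1}^2}\Big)\le e^{-D}.$$
The policy therefore earns at least $6+(D-s^*)-D^2e^{-D}\ge D-s^*+5$.

Steps 1 and 2 establish Definition 1 for $\psi\ne\emptyset$. For $\psi=\emptyset$ it holds trivially.

*Step 3: with one item allowed per group, $s^*=0$.*

In a sample from $\mathcal C_0$, a depth-$s$ cell is retained with probability at least $\varepsilon_s^{D^D}=D/t_s$. So each depth-$(s-1)$ cell has a retained child with probability at least $1-e^{-D}$. Descending through the $D$ depths shows that the sample meets a given group with probability at least $1-De^{-D}$. Hence $H_0\ge(1-1/m)(1-De^{-D})\ge1/2$, and $0$ is rich. Step 2 now gives $\mathrm{OPT}\ge D+5$. $\Box$

*Proof of Theorem 2:* By Propositions 1–3, the ratio is at most $8/(D+5)$ whenever $m\ge T2^T$. For $s\ge2$, the number $x=T_{s-1}$ is at least each of $D^D$, $4D^4$ and $t_{s-1}$. Thus
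$$\log_2T_s\le2x+x(x+3x)\le2^x.$$
Each module therefore adds at most two to $\log^*T_s$, and so $\log^*(T2^T)=O(D)$. For large $m$ we can choose $D=\Omega(\log^*m)$. $\Box$

Theorem 1 uses Definition 1 for budgets other than the given ones. The next theorem, proved in the appendix, shows that this is necessary.

**Theorem 3.** If $f$ is semi-policywise submodular for the given budgets, then $\pi^p$ earns $\Omega(\mathrm{OPT}/\log m)$ under every order. For infinitely many $m$, there are such instances and orders on which every feasible stream-based policy earns $O(\mathrm{OPT}/\log m)$.

## 6 Appendix

### 6.1 Proof of Lemma 1

(a) Let $\psi_e$ be the observation of $\pi'$ just before it selects $e$. The policies $\pi@\pi'$ and $\pi'@\pi$ select the same set. By adaptive monotonicity,
$$\mathbb E\sum_e\delta_e=f_{avg}(\pi')\le f_{avg}(\pi@\pi')=f_{avg}(\pi)+\mathbb E\sum_e\Delta(e\mid\psi\cup\psi_e),$$
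where the sums range over $E(\pi',\Phi)$. By adaptive submodularity, $\Delta(e\mid\psi\cup\psi_e)\le\min\{\delta_e,\Delta(e\mid\psi)\}$. Rearranging proves (a).

(b) Apply (a) to a policy $\pi'$ attaining $V_b(Y)$. The items that it selects from $E_i$ satisfy $\sum_e\Delta(e\mid\psi)\le b\,d_i(\psi)$.

(c) For each class $\kappa$, let $\pi_\kappa$ visit the groups in turn. In each group it selects the densest unselected item of class $\kappa$, until it has spent more than $1/2$ or no such item remains. This policy is feasible. At its end, the largest density of class $\kappa$ in a group is at most twice the sum of the marginal utilities collected in that group.

Take $\pi=\pi_{\rm light}@\pi_{\rm heavy}$. By adaptive submodularity, $f_{avg}(\pi)\le2\,\mathrm{OPT}$ and $\mathbb E\sum_id_i(\psi)\le4\,\mathrm{OPT}$. Now (b) gives $V_b(Y)\le(2+4b)\,\mathrm{OPT}$. $\Box$

### 6.2 Proof of Theorem 3

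*The guarantee.* Run Stages 1 and 2 from the proof of Lemma 3 with $Y=[m]$ and $k=\log_2N$. These stages do not use Definition 1. We have $\Pr[Y'\ne\emptyset]\le m/N\le1/2$.

Let $\pi^*$ be an optimal pool-based policy. If $Y'=\emptyset$, we use $\Delta(\pi^*\mid\psi)\le\sum_id_i(\psi)$, which follows from adaptive submodularity. Otherwise we use $\Delta(\pi^*\mid\psi)\le\mathrm{OPT}$, which is Definition 1. Appending $\pi^*$ to the two stages and applying (4) and (5) gives
$$\mathrm{OPT}\le3\Lambda+16(k+1)\Lambda+\mathrm{OPT}/2.$$
The guarantee follows from Lemma 2.

*The instance.* Let $m=t2^t$. Group $i$ has items $(i,j)$ for $j\in[t]$, and may supply one of them. Items arrive by nondecreasing $j$. Let $Z_0=[m]$, and let $Z_j$ be a uniformly random half of $Z_{j-1}$. The state of $(i,j)$ reveals $Z_1,\dots,Z_j$. Define
$$f(S,\Phi)=\mathbf 1[S\ne\emptyset]+\frac1t\max_{(i,j)\in S}j+\frac1m\sum_{(i,j)\in S}2^j\,\mathbf 1[i\in Z_j].$$

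An item contributes at most $1/t$ to the last term. Its expected contribution changes only when its marginal contribution to the second term falls by at least $1/t$. So $f$ is adaptive submodular, and it is clearly monotone.

In every realization, the maximum of the last term over feasible sets is $W=(t+1)/2$. A pool-based policy can select $(1,t)$, learn all the sets $Z_j$, and take the best item of every other group. It earns at least $2+W-1/t\ge W+1$. For $\psi\ne\emptyset$, every feasible policy has $\Delta(\pi\mid\psi)\le W+1$. Hence Definition 1 holds.

For a stream-based policy, the event $A_{ij}$ that it selects $(i,j)$ depends only on $Z_1,\dots,Z_j$ and its own coins. Therefore
$$\sum_j2^j\Pr[A_{ij},\,i\in Z_j]=\sum_j2^t\Pr[A_{ij},\,i\in Z_t]\le1.$$
The policy earns at most $3$, and its ratio is at most $6/(t+3)=O(1/\log m)$. $\Box$

### 6.3 Applications

**Policywise submodular utilities.** Tang and Yuan [12] call $f$ *policywise submodular* for an independence system $\mathcal I$ if the following holds. Let $\psi'\subseteq\psi$ with $\mathrm{dom}(\psi)\in\mathcal I$, and let $X\subseteq E\setminus\mathrm{dom}(\psi)$. Among policies that select sets $A\subseteq X$ with $A\cup\mathrm{dom}(\psi)\in\mathcal I$, the best marginal utility on top of $\psi'$ is at least the best on top of $\psi$.

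They prove this property, for every independence system, for pool-based active learning, for adaptive submodular utilities with independent states, and for adaptive viral marketing [12, Propositions 1–3].

Given a constraint and an observation $\psi$, take $\psi'=\emptyset$, $X=E\setminus\mathrm{dom}(\psi)$ and $\mathcal I=\{S:S\setminus\mathrm{dom}(\psi)\text{ is feasible}\}$. The resulting inequality implies Definition 1, as in Lemma 2 of [13]. So Theorem 1 applies to all three applications.

**Other matroids.** A matroid $M$ has the *$\alpha$-partition property* if there is a random unit-capacity partition matroid $M'$ on a subset of $E$ with two properties. Every independent set of $M'$ is independent in $M$. For all nonnegative weights, the expected maximum weight of an independent set in $M'$ is at least $1/\alpha$ times that in $M$. Graphic matroids have this property with constant $\alpha$ [2].

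Let $\pi$ select the best item from each part of $M'$ in turn. Give weight $\delta_e$ to each item selected by an optimal policy for $M$, and weight zero to all other items. These weights are independent of $M'$. By Lemma 1(a), the expected maximum weight in $M'$ is at most
$$f_{avg}(\pi)+\mathbb E\sum_id_i(\psi)\le2f_{avg}(\pi).$$
So $M'$ retains a $1/(2\alpha)$ fraction of the optimum in expectation. If $f$ is semi-policywise submodular for every matroid, running $\pi^p$ on $M'$ achieves a ratio of $\Omega(1/(\alpha\log^*r))$, where $r$ is the rank of $M$.

We do not know whether this bound extends to all matroids, or whether the stronger assumption of policywise submodularity permits a constant ratio for multiple budgets.
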